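# A Gap-ETH-Tight Convergence Rate for Multi-Item Capacitated Lot Sizing Problems with Bounded Cost Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the optimality gap of a polynomial time heuristic can vanish for the capacitated lot sizing problem with $N$ items, $T$ periods and joint setup costs. We assume that the cost parameters lie in fixed ranges and that the capacities are bounded away from zero.

For arbitrary demands and every $\varepsilon\ge 1/T$, we find a plan within $O(\varepsilon(T+z^*))$ of the optimal cost $z^*$, in time $2^{O(1/\sqrt\varepsilon)}$ times a polynomial. When the average demand per period is bounded away from zero, this gives a relative gap of $O(1/\log^2T)$ in polynomial time on *every* feasible instance. For i.i.d. aggregate demands and capacities, with light-tailed demand and positive mean slack, the same gap is attained almost surely in nearly linear time. Under the Gap Exponential Time Hypothesis, neither the exponent $1/\sqrt\varepsilon$ nor the rate $1/\log^2T$ can be improved, even with constant aggregate demand, constant capacity and $O(\log T)$ items.

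When the items have a fixed shelf life, we obtain a fully polynomial approximation scheme.

## 1 Introduction

This paper characterizes the trade-off between running time and optimality gap for a basic production planning problem (P). A facility supplies $N$ items over $T$ periods, and known demands must be met on time. An order incurs a setup cost, whatever items it contains, and its total size is limited by a period-dependent capacity. Variable order costs and holding costs are linear, at rates that depend on both the item and the period.

For long horizons, the strongest guarantees known to us concern the *progressive interval heuristics* of FEDERGRUEN ET AL. (2007), which optimize $\tau$ setup decisions at a time. Their analysis assumes bounded cost parameters, bounded demands and capacities, and a uniform capacity slack. It charges a constant for each interval boundary. The gap is then of order $1/\tau$, for an effort that is exponential in $\tau$, which gives $O(1/\log T)$ in polynomial time.

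FEDERGRUEN and MEISSNER (2005) replace the conditions on demands and capacities by an i.i.d. model and obtain almost sure asymptotic optimality. They need $\tau/\log T\to\infty$, in which case the bound $2^\tau$ on their branch-and-bound trees is no longer polynomial. Their work raises two questions. Does asymptotic optimality require either slack or randomness? And what is the best rate of convergence that *any* polynomial time method can guarantee?

We answer both, assuming throughout that the cost parameters lie in fixed ranges and that the capacities are bounded from below.

- Theorem 1 achieves an error of $O(\varepsilon(T+z^*))$ in time $2^{O(1/\sqrt\varepsilon)}$ times a polynomial, for every feasible instance and every $\varepsilon\ge1/T$. If the average demand is bounded away from zero, the gap is therefore $O(1/\log^2T)$ in polynomial time. Demands may be unbounded, and capacity may be fully utilized for arbitrarily long stretches.
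- Theorem 2 attains this gap in the model of FEDERGRUEN and MEISSNER, almost surely, in time $O(T^{1+\alpha}N\log N)$ for any $\alpha>0$.
- Theorem 3 shows that the exponent and the rate are optimal under the Gap Exponential Time Hypothesis (Gap-ETH). This holds within the same probability model, provided that $N$ may grow like $\log T$.

The square has a simple origin. Consider a period in which an optimal plan places no order. The stock that is at least $n$ periods old then has volume $O(1/n)$, since otherwise an additional setup would pay for itself. Such old units thus amount to only $O(1/n^2)$ per period. A dynamic program can afford to record their order dates coarsely, and $O(n)$ bits turn out to describe the entire inventory well enough, for any number of items. Conversely, a volume of $1/n$ carried through $n$ periods can encode a satisfiability problem with $n$ variables.

We close the introduction with a review of related work. The problem is NP-hard for a single item (FLORIAN ET AL. (1980)), a case for which VAN HOESEL and WAGELMANS (2001) give a fully polynomial approximation scheme. For many items, with setup costs and general holding costs, LEVI ET AL. (2008) prove strong NP-hardness and give a 2-approximation under constant capacity. LI (2017) gives a 10-approximation under general capacities. These two results need no bounds on the cost parameters and are not subsumed by ours. ANILY ET AL. (2009) solve a constant capacity case with ordered holding costs exactly. Time partitioning is analyzed by FEDERGRUEN and TZUR (1999), and the worst case of relax-and-fix methods by ABSI and VAN DEN HEUVEL (2019).

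From FEDERGRUEN ET AL. (2007) and FEDERGRUEN and MEISSNER (2005) we borrow the postponement argument, the minimum reserve stocks, and the transformation of an optimal plan in phases. Rounding on a hierarchy of scales is familiar from the Euclidean traveling salesman problem. See ARORA (1998) and, for a Gap-ETH-tight scheme, KISFALUDI-BAK ET AL. (2021).

In §2 we state the model and bound the age of inventories. §3 develops the heuristic, §4 treats random instances, and §5 proves the lower bound. §6 addresses items with a fixed shelf life.

## 2 The model and the age of inventories

For items $i=1,\dots,N$ and periods $t=1,\dots,T$, the data are:

- $K_t\ge0$, the setup cost, and $C_t$, the capacity;
- $c_{it}$, the variable order cost, and $h_{it}$, the holding cost;
- $d_{it}\ge0$, the demand, with aggregate $D_t=\sum_i d_{it}$.

We write $D(r,v]=\sum_{r<t\le v}D_t$, and similarly $C(r,v]$. A unit of item $i$ that is ordered in period $r$ for use in period $t\ge r$ costs $p_i(r,t)=c_{ir}+\sum_{u=r}^{t-1}h_{iu}$. With $x_{irt}$ the volume of such units, the problem is

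$$
\text{(P)}\qquad z^*=\min\ \sum_tK_tY_t+\sum_i\sum_{r\le t}p_i(r,t)\,x_{irt}
$$

$$
\text{s.t.}\qquad \sum_{r\le t}x_{irt}=d_{it},\qquad X_r:=\sum_i\sum_{t\ge r}x_{irt}\le C_rY_r,\qquad x\ge0,\qquad Y_r\in\{0,1\}.
$$

Volumes are continuous, and a "unit" means an arbitrarily small portion. Period $r$ is *open* if $Y_r=1$, *closed* if $Y_r=0$, and *full* if $X_r=C_r$. The minimum reserve stock at the end of period $t$ is

$$
I_t^0=\max_{t\le v\le T}\{D(t,v]-C(t,v]\}. \tag{1}
$$

An instance is feasible iff $I_0^0=0$, and we consider feasible instances only. The *gap* of a plan with cost $z$ is $(z-z^*)/z^*$. Our standing assumption is:

**(B)** There are positive constants such that $K_t\le K^*$, $\ c_*\le c_{it}\le c^*$, $\ h_*\le h_{it}\le h^*$ and $C_t\ge C_*$ for all $i$ and $t$.

We measure volume so that $C_*=1$. Constants in $O(\cdot)$ may depend on those in (B), but never on $N$ or $T$. Logarithms have base 2, $N\ge2$, and running times count arithmetic operations. Only §4 and §5 use the probability model of FEDERGRUEN and MEISSNER (2005):

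**(A)** The pairs $(D_t,C_t)$, $t\ge1$, are i.i.d. copies of a pair $(D,C)$ with $0<E(D)<E(C)$ and $E(e^{\theta D})<\infty$ for some $\theta>0$.

Let $\Lambda=c^*+h^*$. For $r\le s\le t$,

$$
p_i(r,t)-p_i(s,t)\ge h_*(s-r)-c^*,\qquad |p_i(r,t)-p_i(s,t)|\le\Lambda(s-r). \tag{2}
$$

In particular, postponing an order never costs more than $c^*$ per unit.

The *stock at $s$* consists of the units that are ordered in a period $r<s$ and used in a period $t\ge s$. Such a unit has *age* $s-r$. The *profile* $G_s(a)$, $a=1,2,\dots$, is the volume of the stock at $s$ with age at least $a$. Thus $G_s(1)$ is the aggregate inventory at the end of period $s-1$. Let $\kappa=\lfloor2(K^*+c^*)/h_*\rfloor+1$.

**Lemma 1** *If period $s$ is not full in an optimal plan, then*

$$
G_s(a)\le\kappa/a\qquad\text{for all }a\ge\kappa. \tag{3}
$$

*Proof.* By (2), postponing a unit of age at least $a\ge\kappa$ to period $s$ saves at least $h_*a/2$. If $s$ is open, it has spare capacity, so $G_s(a)=0$. If $s$ is closed, we may open it and postpone a volume of $\min\{G_s(a),1\}$. Optimality gives $\min\{G_s(a),1\}\le 2K^*/(h_*a)<\kappa/a\le1$. ■

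## 3 Asymptotic optimality for arbitrary demands

**Theorem 1** *Assume (B) and let $1/T\le\varepsilon\le1$. For every feasible instance, a plan with cost at most*

$$
z^*+O\big(\varepsilon T+2^{-1/\sqrt\varepsilon}z^*\big)
$$

*can be found in time $2^{O(1/\sqrt\varepsilon)}\,T^{O(1)}N\log N$.*

Since $z^*\ge c_*D(0,T]$, the gap is $O(\varepsilon)$ whenever the average demand is bounded away from zero. The choice $\varepsilon=1/\log^2T$ keeps the running time polynomial.

Let $n$ be the smallest power of 2 with $n\ge\max\{4,\kappa,1/\sqrt\varepsilon\}$, and let $\delta=n^{-3}$. The heuristic solves a shortest path problem whose nodes describe the stock at selected periods. Only order dates are recorded. The item identity of a unit is decided when the unit is used, which is possible because all items share the same setups and capacities.

**Stage problems.** A *stock vector at $s$* is a vector $\nu=(\nu_1,\dots,\nu_{s-1})\ge0$, where $\nu_r$ is the volume with *recorded date* $r$. Its profile is $G(a)=\sum_{r\le s-a}\nu_r$.

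Take $s<s'$, stock vectors $\nu$ at $s$ and $\nu'$ at $s'$, and a setup pattern $Y$ on the *stage* $[s,s')$. The stage cost $F(\nu,Y,\nu')$ is the setup cost of $Y$ plus the optimal value, possibly infinite, of the following transportation problem.

- A source $r<s$ supplies at most $\nu_r$. A source $r\in[s,s')$ supplies at most $C_rY_r$. If $s>1$, source $s$ has an additional *emergency supply* of $2\delta$.
- A sink $(i,t)$ with $t\in[s,s')$ requires $d_{it}$. It may be served by any source $r\le t$, at unit cost $p_i(r,t)$.
- A sink $r'<s'$ requires $\nu'_{r'}$. It may be served by any source $r$, at unit cost $\Lambda|r-r'|$.

A recorded date may thus be altered, for a fee. Two stock vectors with equal totals and profiles $G$ and $\tilde G$ can be transformed into each other with a total displacement (volume times distance) of $\sum_a|G(a)-\tilde G(a)|$. Every source $r<s$ can serve every sink, and all unit costs are $\Lambda$-Lipschitz in $r$ and $r'$. Replacing either $\nu$ or $\nu'$ by a vector with the same total therefore changes $F$ by at most

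$$
\Lambda\sum_a|G(a)-\tilde G(a)|. \tag{4}
$$

**Admissible stock vectors.** The *level* $j(a)$ of an age $a$ is 0 if $a<4n$. Otherwise it is the largest integer $j\le\log n-1$ with $n4^j\le a$. At level $j$, dates are recorded as multiples of $8^j$ and volumes as multiples of

$$
q(a)=n^{-2}\,8^{-j(a)}.
$$

A stock vector at $s$ is *admissible* if its profile satisfies:

(i) $G(1)$ is a multiple of $\delta$, $G(1)\le2^n$, and $G(a)=0$ for $a\ge\kappa n^3$;

(ii) each $G(a)$ equals $G(1)$ or is a multiple of $q(a)$, and $G(a)\le\kappa/a+q(a)$ for $a\ge\kappa$;

(iii) $G(a)=G(a+1)$ whenever $a$ and $a+1$ have the same level $j$ and $8^j$ does not divide $s-a$.

**The network.** There is a node $(s,\nu)$ for each $s=2,\dots,T$ and each admissible $\nu$. The origin is $(1,0)$ and the destination is $(T+1,0)$. Suppose that $s<s'$, and that $s'\ge s+n$ or $s'=T+1$. Then there is an arc from $(s,\nu)$ to $(s',\nu')$, of length $F(\nu,Y,\nu')$, for each pattern $Y$ on $[s,s')$ such that

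$$
Y_t=1\ \text{ for }t\ge s+n,\qquad Y_s=0\ \text{ if }s>1.
$$

A *path* always leads from the origin to the destination. The periods of its intermediate nodes are its *checkpoints*. There are at most $T/n$ of them.

**Lemma 2** *For each $s$, there are $2^{O(n)}$ admissible stock vectors, and they can be listed in time $2^{O(n)}$.*

*Proof.* There are $2^{O(n)}$ choices for $G(1)$ and the values $G(a)$ with $a<\kappa$. Fix these. On the top level $j=\log n-1$ we have $8^j=n^3/8$. By (i) and (iii), $G$ is determined there by $O(1)$ entries, each with $n^{O(1)}$ possible values. The remaining ages fall into ranges of two kinds.

On level 0, take the ages $a\ge\kappa$ in $[u,2u)$, for $u=2n,n,n/2,\dots,1$. Such a range has at most $u$ entries. By (ii), they come from a set of at most $\kappa n^2/u+3$ values.

On a level $j$ with $1\le j<\log n-1$, put $u=4n2^{-j}$. By (iii), $G$ is constant on each of at most $3n2^{-j}+1\le u$ prescribed intervals. By (ii), it takes values in a set of size at most $\kappa n2^j+3=4\kappa n^2/u+3$.

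In both cases we must choose a monotone sequence of length at most $u$ from $v\le4\kappa n^2/u+3$ values. Here $u=2n2^{-k}$, and each integer $k\ge0$ occurs at most twice. The number of choices is at most

$$
\binom{u+v}{u}\le\big(e(1+v/u)\big)^u\le\big(e(\kappa4^k+4)\big)^{2n2^{-k}}.
$$

The product over all ranges is $2^{O(n)}$, because $\sum_k(k+1)2^{-k}<\infty$. To list the vectors, form all these combinations and discard those that are not admissible. ■

**Lemma 3** *A path of length $z$ can be converted into a feasible plan with cost at most $z+O(1+T/n^2)$.*

*Proof.* Concatenate the stage solutions, and discard any units that never reach a demand. A unit that reaches the demand $(i,t)$ was ordered in some period $r_0\le t$, and then carried recorded dates $r_1,\dots,r_k$ for some $k\ge0$. By (2), it was charged

$$
\Lambda\sum_{l=1}^k|r_l-r_{l-1}|+p_i(r_k,t)\ \ge\ p_i(r_0,t).
$$

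We thus have a plan of cost at most $z$ that is feasible except for its emergency supplies.

Divide the checkpoints into consecutive groups of $n$, the last possibly smaller. All checkpoints are closed. Open the first one in each group, and order there the emergency supplies of the whole group. Their volume is at most $2n\delta=2/n^2\le1$, so they fit. The new setups cost at most $K^*(1+T/n^2)$. The groups span disjoint time intervals, so by (2) the earlier ordering costs at most $2\Lambda T/n^2$. ■

**Lemma 4** *Some path has length at most $z^*+O(T/n^2+2^{-n}z^*)$.*

*Proof.* Take an optimal plan. Open every period $s$ with $G_s(1)>2^n$, without changing any orders. Since $z^*\ge h_*\sum_sG_s(1)$, this costs $O(2^{-n}z^*)$. Every period that remains closed satisfies (3) and $G_s(1)\le2^n$.

Let $s_0=1$. Let $s_{k+1}$ be the first closed period that is at least $s_k+n$. If there is none, put $s_{k+1}=T+1$ and stop. The setup patterns on the resulting stages are of the form allowed in the network. We make the stocks at the checkpoints admissible in three phases.

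*Phase I (totals and very old units).* Process the checkpoints from the last to the first. At checkpoint $s$, let $V$ be the current volume of the stock. Postpone its oldest units to the emergency supply of period $s$, until the volume $\delta(\lfloor V/\delta\rfloor-1)^+$ remains. The postponed volume is less than $2\delta$. It is either at least $\delta$ or all of $V$. Since $G_s(\kappa n^3)\le\delta$ by (3), no unit of age $\kappa n^3$ or more remains.

A postponement to $s$ increases no profile, and it leaves the total stock at every later period unchanged. At the end of this phase, all checkpoints therefore satisfy (i) and (3). The cost has increased by at most $2\delta c^*T/n$.

*Phase II (dates).* Consider a unit with order date $r$ in the stock at checkpoint $s$. Let its recorded date $\rho_s(r)$ be the smallest multiple of $8^{j(s-r)}$ that is at least $r$. If $j=j(s-r)\ge1$, then $8^j\le n4^j/2\le(s-r)/2$. Hence $r\le\rho_s(r)<s$ in all cases.

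The recorded age is at most the true age, so (i) and (3) are preserved. For the same reason, a recorded age of level $j$ belongs to a recorded date that is divisible by $8^j$. This gives (iii).

Use the Phase I plan, with these recorded dates, as a solution of the stage problems. Units that pass no checkpoint are charged their true cost. For the others, $\rho_s(r)$ is nondecreasing in $s$, so the fees telescope. Suppose that $s$ is the last checkpoint at which a unit is in stock, and that its true age there has level $j$. Its total charge is

$$
\Lambda(\rho_s(r)-r)+p_i(\rho_s(r),t)\ \le\ p_i(r,t)+2\Lambda(8^j-1). \tag{5}
$$

We bound the volume of these units for a given $j\ge1$. There are none unless $n4^j\le T$. In that case, cut the horizon into at most $3T/(n4^j)$ windows of at most $n4^j/2$ periods. If $s$ lies in a given window, the unit is also in stock at the *first* checkpoint of that window, with age at least $n4^j/2\ge\kappa$. By (3), each window accounts for a volume of at most $2\kappa/(n4^j)$. The excess charges in (5) thus total at most

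$$
\sum_{j\ge1}2\Lambda\,8^j\cdot\frac{6\kappa T}{n^2\,16^j}=\frac{12\Lambda\kappa T}{n^2}.
$$

*Phase III (volumes).* At each checkpoint, replace the recorded profile $G$ by

$$
\tilde G(a)=\min\{G(1),\ q(a)\lceil G(a)/q(a)\rceil\}.
$$

Since $q(a)$ is a multiple of $q(a+1)$, $\tilde G$ is nonincreasing. It has the same total as $G$ and vanishes wherever $G$ does. It is therefore the profile of a stock vector, and it satisfies (i)–(iii). Treating the top level separately, we find

$$
\sum_a|\tilde G(a)-G(a)|\le\sum_{a<\kappa n^3}q(a)\le\sum_{j\ge0}\frac{n4^{j+1}}{n^2\,8^j}+\kappa n^3\cdot\frac{8}{n^5}\le\frac{16}{n}.
$$

Each checkpoint borders two stages. By (4), this phase adds at most $32\Lambda T/n^2$. ■

*Proof of Theorem 1.* Find a shortest path and apply Lemma 3. The cost bound follows from Lemma 4, since $1\le\varepsilon T$ and $n\ge1/\sqrt\varepsilon$.

By Lemma 2, the network has $2^{O(n)}T^2$ arcs. Each arc requires the solution of a transportation problem with $O(T)$ sources and $O(NT)$ sinks. BRENNER (2008) solves transportation problems with $k$ nodes on one side and $m$ on the other in time $O(mk^2(\log m+k\log k))$. This is $T^{O(1)}N\log N$ per arc. ■

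## 4 Almost sure convergence in nearly linear time

Under (A), the horizon can be cut at negligible cost into pieces of polylogarithmic length. These pieces are too long for exhaustive search, but Theorem 1 handles them quickly.

**Theorem 2** *Assume (A) and (B), and fix $\alpha>0$. There is a heuristic that, with probability one, has gap $O(1/\log^2T)$ and running time $O(T^{1+\alpha}N\log N)$ for all sufficiently large $T$ for which the instance is feasible. The constants may depend on $\alpha$ and $E(D)$. The costs, the number of items and the division of demand among the items are otherwise arbitrary.*

*Proof.* Let $w=\lceil\log^2T\rceil$. By (A), there is a $\theta>0$ with $E(e^{\theta D})<\infty$ and $E(e^{\theta(D-C)})<1$. Consider the inequalities

$$
C(r,v]>D(r,v+\kappa]+1\quad(0\le r,\ r+w\le v\le T),\qquad D_t\le w\quad(t\le T). \tag{6}
$$

By Chernoff's inequality, the probability that one of them fails is $O(T^2e^{-\Omega(w)})$, which is summable in $T$. By the Borel–Cantelli lemma, (6) holds a.s. for all large $T$. By the law of large numbers, so does $z^*\ge c_*E(D)T/2$. Fix such a $T$.

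If $v$ attains the maximum in (1), then $I_v^0=0$, and $v<t+w$ by (6). We can therefore select *cuts* $u$ with $I_u^0=0$ that divide the horizon into pieces of between $w^4/2$ and $2w^4$ periods. We claim that an optimal plan can be made to carry no inventory across the cuts, at a cost of $O(w^2)$ per cut.

Let $I_t$ denote the aggregate inventory at the end of period $t$. For a cut $u$, let $s$ be the first period after $u+w+\kappa$ that is not full in the optimal plan, or $s=T+1$ if there is none. Put $v=s-\kappa-1\ge u+w$. A unit counted in $I_v$ is either used by period $v+\kappa$ or has age above $\kappa$ at $s$. By Lemma 1,

$$
I_v\le D(v,v+\kappa]+1. \tag{7}
$$

Moreover, $v<u+2w+\kappa$. Otherwise all periods in $(r,v]$ are full for $r=u+w+\kappa\le v-w$. Then $I_v\ge C(r,v]-D(r,v]$, and (6) contradicts (7).

Open all periods in $(u,v]$. For $t=v,v-1,\dots,u+1$, postpone units of the stock at $t$ to period $t$, until that stock is empty or $t$ is full. This leaves $I_v$ unchanged and yields $I_{t-1}=(I_t+D_t-C_t)^+$ on $(u,v]$. By (6) and (7),

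$$
I_u\le\max\{I_u^0,\ I_v+D(u,v]-C(u,v]\}=0.
$$

We have added $O(w)$ setups and postponed a volume of at most $D(u,v]+I_v=O(w^2)$. No inventory level increases, so (7) remains valid for the other cuts, and the cuts may be treated one after another. This proves the claim.

The pieces are thus feasible instances of (P), and their optimal costs add up to at most $z^*+O(T/w^2)$. Apply Theorem 1 to each piece with $\varepsilon=(\alpha'\log T)^{-2}$, which exceeds $2/w^4$ for large $T$. The total error is $O(\varepsilon(T+z^*))=O(z^*/\log^2T)$. The total time is $T\cdot2^{O(\alpha'\log T)}w^{O(1)}N\log N$. A sufficiently small constant $\alpha'$ gives the stated bound. ■

For comparison, take a single item with $D_t=1$, $C_t=2$, $K_t=3$ and all cost rates equal to 1. An interval of $\tau$ periods with no initial inventory and $S$ setups has setup and holding costs of at least $3S+(\tau-S)$. For odd $\tau$ this is at least $2\tau+1$, while the long-run optimum is 2 per period. Strict partitioning into intervals of odd length $\tau$ therefore has a gap of order $1/\tau$, even under (A).

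## 5 A matching lower bound

For a 3-CNF formula $\Phi$, let $\operatorname{val}(\Phi)$ be the largest fraction of its clauses that can be satisfied simultaneously. We use the hypothesis of DINUR (2016) and MANURANGSI and RAGHAVENDRA (2017), in the form of Conjecture 2.5 in CHALERMSOOK ET AL. (2017):

**(Gap-ETH)** There are constants $\beta,\gamma>0$ such that no randomized algorithm with running time $O(2^{\gamma n})$ distinguishes, with probability at least $2/3$, between $\operatorname{val}(\Phi)=1$ and $\operatorname{val}(\Phi)<1-\beta$ for formulas with $n$ variables and $O(n)$ clauses.

Let $C_t=1$. Let the $D_t$ be i.i.d. on a finite set of rationals in $(0,1/3]$, with rational probabilities and smallest value $D_*$. Constant demand is allowed, and (A) holds. Restrict the costs to

$$
1/3\le K_t\le7/3,\qquad1\le c_{it}\le4,\qquad D_*/2\le h_{it}\le1. \tag{8}
$$

An algorithm *attains* the gap $g$ if it returns a plan with gap at most $g$ with probability at least $3/4$, however the costs in (8) and the division of demand among items are chosen as functions of $D_1,\dots,D_T$.

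**Theorem 3** *Assume Gap-ETH. For every such demand distribution, there is a constant $b>0$ with the following properties.*

*(a) No algorithm attains every gap $\varepsilon\in[1/T,1]$ in time $2^{b/\sqrt\varepsilon}(NT)^{O(1)}$.*

*(b) For any $k\ge1$, no algorithm with running time $O((NT)^k)$ attains the gap $b/(k\log T)^2$ for all large $T$, even on instances with $N=O(k\log T)$.*

The proof rests on a reduction that works for every realization of the aggregate demands.

**Lemma 5** *Let $C_t=1$ and $D_*\le D_t\le1/3$ for all $t$. Let $\Phi$ have $n\ge2$ variables and $m$ clauses, and put $\eta=1/(n+1)$. In time $T(n+m)^{O(1)}$, one can construct demands for $N=m+2n+3$ items with aggregates $D_t$, costs satisfying (8), a number $Z$ and an integer $J\ge D_*T/(n+2)-1$, such that*

$$
0\le z^*-\big(Z-\tfrac12J\eta\operatorname{val}(\Phi)\big)\le2(n+2)/D_*.
$$

*Proof.* Starting from period 1, divide the horizon into maximal runs with total demand at most $n+2$. Each run has at most $(n+2)/D_*$ periods. In the last run, assign all demand to a separate item and set all cost parameters to 1. This run adds between 0 and $2(n+2)/D_*$ to the optimal cost, and we disregard it from now on. The other $J$ runs are called *blocks*. Each has total demand above $n+5/3$.

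*Lots and cycles.* Arrange the demand of a block in chronological order and cut it into *lots* $0,1,\dots,n+1$. Lots $1,\dots,n+1$ have volume 1, so lot 0 has a volume in $(2/3,1]$. Let $t_k$ be the first period with demand from lot $k$, and let $t_{n+2}$ be the first period after the block. *Cycle $k$* is the interval $[t_k,t_{k+1})$.

Lot $k$ is due within the block, during $[t_k,t_{k+1}]$, and it meets at least three periods. The periods strictly between $t_k$ and $t_{k+1}$ contain no other demand. Every cycle therefore has between 2 and $1+1/D_*$ periods.

*Items.* Lot 0 consists of a single item. In each lot $k\ge1$, the first $1-\eta$ of the volume is a *bulk item*. For $k\le n$, the remaining $\eta$ is a *tail item*. In lot $n+1$, the remaining $\eta$ is divided equally among $m$ *clause items*. Different lots of a block use different items, and all blocks use the same items.

*Costs.* For a period $t$ in cycle $k$, let

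$$
K_t=\frac13+2\eta k,\qquad h_{it}=\frac1{t_{k+1}-t_k},\qquad c_{it}=2+\frac{t-t_k}{t_{k+1}-t_k},
$$

with three adjustments to the variable costs.

1. For $k\le n$, the items of lot $k$ cost 1 more in cycle $k+1$.
2. For $k\le n$, the bulk item of lot $k+1$ costs 1 less in cycle $k$.
3. For $1\le k\le n$, periods $t_k$ and $t_k+1$ represent the two literals of variable $k$. A clause item costs $1/2$ less in the periods that represent its literals.

These costs satisfy (8). Number the cycles and lots of all blocks consecutively from 0, and let $H(t)$ be the sum of the holding cost rates before period $t$. Before adjustments, a unit of lot $g'$ that is due in period $t$ and ordered in cycle $g$ costs

$$
2+H(t)-g=[2+H(t)-g']+(g'-g).
$$

The bracketed terms add up to a number $z_0$ that does not depend on the plan, and we subtract them. We always have $g\le g'+1$, and if $g=g'+1$ then adjustment 1 cancels the term $-1$. Before the discounts 2 and 3, a unit thus pays at least $(g'-g)^+$.

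*A lower bound for each block.* Fix a plan and a block. For $k=-1,0,\dots,n$, let $R_k$ be the number of setups in the block's cycles $k+1,\dots,n+1$. Let $V_k$ be the volume of its lots $k+1,\dots,n+1$ that is ordered before period $t_{k+1}$. Since the capacities equal 1,

$$
R_{-1}+V_{-1}\ge n+\tfrac53,\qquad R_k+V_k\ge n+1-k\quad(0\le k\le n). \tag{9}
$$

The setups of the block cost $R_{-1}/3+2\eta\sum_{k=0}^nR_k$. Before discounts, its lots pay at least $\sum_{k=-1}^nV_k$. The discount on the bulk item of lot $k+1$ is at most $\min\{V_k,1-\eta\}$. Let $\sigma$ be the fraction of clauses with a literal whose period is open in this block. The clause discounts are then at most $V_{-1}/2+\eta\sigma/2$. Hence the block costs at least

$$
\Big[\frac{R_{-1}}3+\frac{V_{-1}}2\Big]+\sum_{k=0}^n\Big[2\eta R_k+(V_k-1+\eta)^+\Big]-\frac{\eta\sigma}2. \tag{10}
$$

If $R_{-1}=n+2-l$ with $l\ge1$, then $V_{-1}\ge l-1/3\ge2l/3$. The first bracket is therefore always at least $(n+2)/3$. By (9), the bracket with index $k$ exceeds $2\eta(n-k)$ by at least

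- $\eta$, if $R_k=n-k$;
- $2\eta$, if $R_k>n-k$;
- $\eta+l(1-2\eta)\ge2\eta$, if $R_k=n-k-l$ with $l\ge1$.

Let $W=(n+2)/3+\sum_{k=0}^n[2\eta(n-k)+\eta]$. If $R_k\ne n-k$ for some $k\ge0$, then (10) is at least $W+\eta/2$. Otherwise each of the cycles $1,\dots,n$ has exactly one setup, so $\sigma\le\operatorname{val}(\Phi)$. In both cases, the block costs at least $W-\eta\operatorname{val}(\Phi)/2$.

*A plan that meets this bound.* Take an optimal truth assignment. Open the periods $t_0$ and $t_0+1$, and the period of the true literal in each cycle $1,\dots,n$. Order lot 0 in period $t_0$ and lot 1 in period $t_0+1$.

Allocate each satisfied clause to the cycle of one of its true literals, and every other clause to cycle $n$. Let $u_k$ be the volume of the clause items allocated to cycles $1,\dots,k$, so that $u_0=0$ and $u_n=\eta$. In cycle $k=1,\dots,n$, order

- the bulk item of lot $k+1$, with volume $1-\eta$;
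- the clause items allocated to this cycle, with volume $u_k-u_{k-1}$;
- a volume $\eta-u_k$ of the tail item of lot $k+1$, which is nothing if $k=n$;
- the outstanding volume $u_{k-1}$ of the tail item of lot $k$.

These volumes add up to 1. The orders are on time, because $1-\eta>1/3$ implies that the tail item of lot $k$ is due after period $t_k$. In this plan $R_{-1}=n+2$ and $V_{-1}=0$, while $R_k=n-k$ and $V_k=1$ for $k\ge0$. The block costs exactly $W-\eta\operatorname{val}(\Phi)/2$. The lemma follows with $Z=z_0+JW$. ■

*Proof of Theorem 3.* Given $\Phi$ with $n$ large and $m=O(n)$, take $T\ge n^4$. Sample the demands, with negligible error in distribution, and apply Lemma 5. Then $J\eta\ge D_*T/(2n^2)$. Put $Z'=Z-J\eta/2$.

If $\operatorname{val}(\Phi)=1$, then $z^*\le Z'+O(n)$. If $\operatorname{val}(\Phi)<1-\beta$, then $z^*\ge Z'+\beta D_*T/(4n^2)$. Ordering each period's demand in that period shows that $z^*\le4T$. The two cases are therefore distinguished by the cost of any plan with gap at most

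$$
\varepsilon_n=\beta D_*/(32n^2).
$$

For (a), take $T=n^4$ and $\varepsilon=\varepsilon_n$. For small $b$, the running time is $O(2^{\gamma n})$.

For (b), take $T=\lceil2^{\gamma n/(2k)}\rceil$. Then $N=O(k\log T)$, and the running time is $2^{\gamma n/2}n^{O(k)}$. Moreover, $b/(k\log T)^2\le4b/(\gamma n)^2\le\varepsilon_n$ for a small $b$ that does not depend on $k$. In both cases Gap-ETH is contradicted. ■

The exponent 2 also follows from the weaker Exponential Time Hypothesis. Under it, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (IMPAGLIAZZO ET AL. (2001)). DINUR (2007) reduces this problem in polynomial time to the gap problem above, for some $\beta>0$, with $n=m(\log m)^{O(1)}$ variables and clauses. For $\zeta>0$, take constant demands and $\log T=\lceil n^{1/(1+\zeta/3)}\rceil$ in the last proof. This excludes a deterministic polynomial time heuristic with gap $O((\log T)^{-2-\zeta})$.

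When the demands are not constant, the costs in Lemma 5 depend on their realization. Theorem 3 does not exclude faster rates for nondegenerate demands that are independent of the costs, or for a fixed number of items.

## 6 Items with a fixed shelf life

The lower bound relies on small volumes that are stored for a long time. Suppose now that $x_{irt}=0$ whenever $t-r>\lambda$, for a fixed integer $\lambda\ge1$. Any polynomial rate of convergence then becomes attainable.

The repair in Lemma 3 is no longer available, since it stores units for long periods. We instead track feasibility exactly and round everything else. The same device underlies the knapsack scheme of IBARRA and KIM (1975) and the single-item scheme of VAN HOESEL and WAGELMANS (2001).

**Theorem 4** *Assume (B) and a fixed shelf life $\lambda$. For every feasible instance and every $\varepsilon\in(0,1]$, a plan with gap at most $\varepsilon$ can be found in time $(2T/\varepsilon)^{O(\lambda)}N\log N$.*

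*Proof.* By Hall's theorem, a setup pattern $Y$ admits a feasible plan iff, for all $u\le v$, the demand in $[u,v]$ is at most the open capacity in $[\max\{1,u-\lambda\},v]$. Let $Q_{T+1}=0$ and $Q_t=(Q_{t+1}+D_t-C_tY_t)^+$. With $D_t=0$ for $t>T$, these conditions are equivalent to

$$
Q_1=0,\qquad Q_t\le D_t+\dots+D_{t+\lambda-1}\quad\text{for all }t. \tag{11}
$$

We may assume that $V=D(0,T]>0$. By trying all $T$ candidates, we may also assume that we know the largest setup cost $\hat K$ paid in an optimal plan. Forbid all more expensive setups. Put $L=\max\{\hat K,c_*V\}\le z^*$ and

$$
\delta=\frac{\varepsilon c_*V}{2(\lambda+1)(c^*+\lambda h^*)T^2}.
$$

A *grid plan* consists of a pattern $Y$ satisfying (11) and of amounts $y_{rt}\in[0,V+\delta]$ for $0\le t-r\le\lambda$. These amounts are multiples of $\delta$ and satisfy

$$
\sum_ry_{rt}\ge D_t,\qquad\sum_ty_{rt}\le C_rY_r+(\lambda+1)\delta.
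$$

Its cost in period $t$ is $K_tY_t$ plus the least cost of meeting that period's demands with at most $y_{rt}$ from each period $r$. This cost is rounded up to a multiple of $\varepsilon L/(2T)$. Every grid plan costs $O(TL)$. Rounding up the amounts $\sum_ix_{irt}$ of the optimal plan gives a grid plan with cost at most $z^*+\varepsilon L/2$.

We find a cheapest grid plan by backward dynamic programming. After periods $t,\dots,T$ have been treated, a *label* records the cost so far and the volumes committed by each of the periods $t-\lambda,\dots,t-1$. For each label, among the partial plans that satisfy all constraints so far, we retain one with the smallest $Q_t$. Nothing is lost, because the earlier values of $Q$ are nondecreasing in $Q_t$. There are $(2T/\varepsilon)^{O(\lambda)}$ labels and transitions. Each transition is a transportation problem with at most $\lambda+1$ sources, and takes $O(N\log N)$ time.

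The resulting grid plan defines a flow that meets all demands and exceeds the capacities by a total of at most $(\lambda+1)\delta T$. By (11), its pattern also admits a feasible flow. Decompose the difference of the two flows into simple paths and cycles. The overload can be removed along those paths that start at overloaded periods. Each of them visits at most $T$ order periods, and so costs at most $T(c^*+\lambda h^*)$ per unit. The repair costs at most $\varepsilon c_*V/2\le\varepsilon L/2$.

An optimal flow for this pattern, found by one more transportation problem, thus gives a plan with cost at most $z^*+\varepsilon L\le(1+\varepsilon)z^*$. ■
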